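# Kinodynamic Padding: Optimal Sample Sizes for Chance-Constrained Via-Point-Based Trajectory Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that optimises a trajectory against sampled obstacle motions also fits that trajectory to the sampling noise. Existing a-priori corrections for this effect grow with the number of via-points, or with the numbers of obstacles and time steps. We ask how much a robot can overfit when its speed and acceleration are limited, and we determine the answer up to universal constants. The governing quantity is an *effective dimension*, which counts how often the robot can deviate by one length scale of the uncertainty. Via-points enter only through a factor $\log^{3/2}$, and an acceleration limit caps even this factor. The guarantee holds for every optimiser, in continuous time, and for all Lipschitz constraints that satisfy a near-miss condition. This condition holds under Gaussian position errors, and a random safety margin enforces it for any distribution. For finely parameterised trajectories, we also prove that no sample-based planner can do better.

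## 1 Introduction

Monte Carlo planners enforce a chance constraint by counting the sampled scenarios in which a candidate trajectory collides. With a risk budget $\eta$ and $N$ samples, the admissible count must lie below $\eta N$ by some *padding*, because the optimiser favours trajectories that were lucky on the sample.

CC-VPSTO (Brudermüller et al., 2024) takes this padding from the binomial distribution. Its authors point out that this choice is justified for a trajectory that is independent of the samples, and is a heuristic for the optimised one. Their rigorous alternative for $m$ ball-shaped obstacles and $H$ time steps is a Rademacher bound, with padding of order $mH\sqrt{N\log N}$. General-purpose bounds depend instead on the number $S$ of via-points. Either way, the guarantee deteriorates as the planner is refined.

These bounds leave one feature of the planner unused: every candidate obeys a speed limit $v$ and an acceleration limit $a$. Extra via-points let the optimiser dodge individual samples only if the robot can execute the dodge. This raises the question: *how many samples does a chance constraint require once kinodynamic limits are taken into account?*

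Let $\sigma$ be the distance over which the collision probability can change by a constant factor (see Assumption 3). Let $n$ be the number of degrees of freedom and $T$ the horizon. We show that the number of samples needed to meet the constraint with confidence $1-\beta$, while giving up a fraction $2\varepsilon$ of the risk budget, is

$$
N\asymp\frac{d+\log(1/\beta)}{\eta\,\varepsilon^2},\qquad 
d=nK\log^{3/2}\!\Big(2+\min\Big\{\frac SK,\ \frac{a\sigma}{v^2},\ \frac1\varepsilon\Big\}\Big), \tag{1}
$$

where $K=\lceil T\min\{v/\sigma,\sqrt{a/\sigma}\}\rceil$. Our contributions are:

1. A threshold under which the sample size in Eq. (1) suffices. It certifies all admissible trajectories simultaneously, so it needs no independence between the solution and the samples (Proposition 2).
2. Two settings in which the near-miss condition holds, one of which allows any distribution (Proposition 3).
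3. A matching lower bound for *every* sample-based planner, once $K$, $S/K$ and $1/\varepsilon$ exceed a universal constant. Both $nK$ and the exponent $3/2$ are therefore optimal, as are the three cut-offs inside the logarithm (Proposition 4).
4. A proof that the surrogate problem returns unsafe trajectories if its padding is substantially smaller than ours (Corollary 2).

## 2 Related Work

A-priori guarantees for sampled chance constraints usually measure complexity by the number of decision variables, here $nS$. This applies to sampling-and-discarding for convex programs (Campi and Garatti, 2011) and to covering arguments for Lipschitz constraints (Luedtke and Ahmed, 2008). Bounds based on the VC dimension (Alamo et al., 2009; Lam and Li, 2021) likewise grow with the richness of the parameterisation. Non-convex scenario theory instead counts support constraints after optimisation (Campi et al., 2018), an approach that de Groot et al. (2023) apply to motion planning. Lew et al. (2023) treat conditional value-at-risk in continuous time, with a finite-dimensional control set.

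Compactness has been used to analyse sample average approximation in infinite dimensions. Examples concern expected costs (Melnikov and Milz, 2024; Aronna et al., 2026) and approximate feasibility (Geiersbach and Milz, 2025). In our setting, a single covering of the speed-limited trajectories gives a sample size of order $\varepsilon^{-3}$. Classical chaining with brackets (Ossiander, 1987) improves this to $\varepsilon^{-2}$, with $\log^2$ in place of $\log^{3/2}$. Neither argument identifies the optimal sample size.

The exponent in Eq. (1) first appeared in grid matching. Leighton and Shor (1989) showed that the discrepancy of uniform planar points, relative to boundary length, carries a factor $\log^{3/4}$. Talagrand (2014) explained this through his ellipsoid theorem. Related multi-scale constructions are used by Ding and Wirth (2023) and Otto et al. (2025). We borrow from this line of work in both directions. Proposition 1 is an explicit version of Talagrand's energy argument, with adaptive approximation in the spirit of Birman and Solomjak (1967). Proposition 5 adapts the Leighton–Shor construction to splines with bounded acceleration. Combining brackets with non-uniform chaining goes back to Andersen et al. (1988). Our Gaussian near-miss estimate uses the contraction argument for parallel sets of Kneser (1951) and Stachó (1976); see also Jog (2020).

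The matching results concern points lying on one side of a planar curve. Our upper bound covers arbitrary nonlinear constraints on curves in any dimension. To our knowledge, Eq. (1) is the first sample size for chance-constrained trajectory optimisation that is uniform in the parameterisation and has a matching lower bound.

## 3 Problem Formulation

### 3.1 Preliminaries

A trajectory is a continuous map $q:[0,T]\to\mathbb R^n$, with norm $\|q\|=\max_{i,t}|q_i(t)|$. A scenario $\delta\sim P$ describes the environment over the whole horizon, and $g(q,\delta)>0$ signals a violation. Given i.i.d. scenarios $\delta_1,\dots,\delta_N$, we write

$$
R(q)=P[g(q,\delta)>0],\qquad s_N(q)=\sum_{i=1}^N\mathbf 1_{g(q,\delta_i)>0}.
$$

For a set $X$ of trajectories, a cost $J$ and $\eta\in(0,1)$, let $J^*(\eta)=\inf\{J(q):q\in X,\ R(q)\le\eta\}$. The surrogate problem is

$$
\min_{q\in X}J(q)\quad\text{s.t.}\quad s_N(q)\le k_{\rm thresh}. \tag{2}
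$$

When we refer to its minimiser, we assume that one exists and is selected measurably. Throughout, $\varepsilon\in(0,1/2)$ and $\beta\in(0,1)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 3.2 Kinodynamic Limits and Near Misses

**Assumption 1.** The trajectories in $X$ share their initial position, and each coordinate is $v$-Lipschitz. If $a<\infty$, they also share their initial velocity, and each coordinate has an $a$-Lipschitz derivative. If $S<\infty$, each coordinate consists of at most $S+2$ polynomial pieces of degree at most three.

The breakpoints may depend on the trajectory. Thus the assumption covers cubic splines through $S$ via-points whose duration is optimised, followed by a rest at the goal. Setting $a=\infty$ or $S=\infty$ removes the corresponding restriction.

**Assumption 2.** For all $q,q'\in X$ and all $\delta$, we have $|g(q,\delta)-g(q',\delta)|\le\|q-q'\|$.

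After rescaling, this holds for the maximal signed penetration depth over time and over any collection of obstacles.

**Assumption 3.** For all $q\in X$ and $0<u\le\sigma$,

$$
P[-u<g(q,\delta)\le u]\le\frac u\sigma\max\{R(q),\eta\}.
$$

**Remark 1.** Assumption 3 cannot simply be dropped. Take $n=1$, $S=\infty$ and $g(q,\delta)=q(\delta)$, with $\delta$ uniform on $[0,T]$. A small positive multiple of $t^2\prod_i(t-\delta_i)^2$ obeys any given limits, yet has $s_N=0$ and $R=1$.

**Definition 1.** An *$(\varepsilon,\beta)$-planner* is a possibly randomised rule that maps $N$ scenarios to a trajectory $\hat q\in X$ such that, with probability at least $1-\beta$,

$$
R(\hat q)\le\eta\quad\text{and}\quad J(\hat q)\le J^*\big((1-2\varepsilon)\eta\big).
$$

This is required for every $P$ that satisfies Assumption 3 and admits a trajectory of risk at most $(1-2\varepsilon)\eta$.

### 3.3 The Effective Dimension

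Up to a constant factor, the robot needs time $t_\sigma=\max\{\sigma/v,\sqrt{\sigma/a}\}$ to deviate by $\sigma$ from its current course. We set

$$
K=\Big\lceil\frac T{t_\sigma}\Big\rceil,\qquad M=\min\Big\{\frac SK,\frac{a\sigma}{v^2}\Big\},\qquad \Lambda=\log^{3/4}\big(2+\min\{M,1/\varepsilon\}\big),
$$

so that $d=nK\Lambda^2$. The quantity $a\sigma/v^2$ compares $\sigma$ with the braking distance.

**Example 1.** Let $n=2$, $T=3$ s, $v=1$ m/s, $a=2$ m/s² and $\sigma=0.1$ m. Then $K=14$ and $M\le0.2$. Hence $d<20$ for every number of via-points and every $\varepsilon$.

## 4 Sample Average Approximation under Kinodynamic Limits

### 4.1 Describing Trajectories Scale by Scale

A speed-limited trajectory can oscillate strongly at any one time scale. It cannot do so at all scales, since the scales share a fixed amount of kinetic energy. The weights below record how each trajectory spends this energy. We write $n_j=nK2^j$ and $j_*=\lceil\log_2(8/\varepsilon)\rceil$.

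**Proposition 1.** *Under Assumption 1, there are nested finite partitions $\mathcal P_0,\mathcal P_1,\dots$ of $X$ and weights $w_j(A)\in(0,1]$, $A\in\mathcal P_j$, such that:*

1. $\log|\mathcal P_j|\le Cn_j$;
2. *each block $A\in\mathcal P_j$ has diameter at most $\sigma2^{-j}w_j(A)$;*
3. *for every $q\in X$, its blocks $A_j\in\mathcal P_j$ satisfy $\sum_{j=0}^{j_*}\sqrt{w_j(A_j)}\le C\Lambda$.*

The proof is given in Appendix A.

### 4.2 A Surrogate Constraint Valid for All Trajectories

**Proposition 2.** *There is a universal $C_0$ with the following property. Under Assumptions 1–3, if*

$$
N\ge C_0\,\frac{d+\log(1/\beta)}{\eta\varepsilon^2},
$$

*then, with probability at least $1-\beta$,*

$$
|s_N(q)-NR(q)|\le\varepsilon N\max\{R(q),\eta\}\quad\text{for all }q\in X. \tag{3}
$$

*Proof.* Fix $p\ge\eta$ and $x>0$, and let $X_p=\{q\in X:R(q)\le p\}$. Restrict the partitions to $X_p$ and choose a representative $q_A\in X_p$ in each non-empty block. For $A\in\mathcal P_j$, put $u_A=\sigma2^{-j}w_j(A)$, and define

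$$
f_q=\mathbf 1_{g(q,\cdot)>0},\qquad b_A=\mathbf 1_{-u_A<g(q_A,\cdot)\le u_A}.
$$

Assumptions 2 and 3 give

$$
|f_q-f_{q_A}|\le b_A\quad(q\in A),\qquad \mathbb E b_A\le p2^{-j}w_j(A). \tag{4}
$$

We use Bernstein's inequality (Boucheron et al., 2013) in the following form. If $|\phi|\le1$ and $\mathbb E\phi^2\le V$, then

$$
\Big|\sum_i\big(\phi(\delta_i)-\mathbb E\phi\big)\Big|\le\sqrt{2NVy}+y
$$

except with probability $2e^{-y}$. At level $j$ we take $y=x_j=x+Cn_j$, and apply the inequality to:

- $f_{q_A}$ for $A\in\mathcal P_0$;
- $f_{q_A}-f_{q_{A'}}$ for $A\in\mathcal P_j$ with parent $A'$, where $1\le j\le j_*$;
- $b_A$ for $A\in\mathcal P_{j_*}$.

By part 1 of Proposition 1, for $C$ large all these inequalities hold together with probability at least $1-e^{-x}$.

On this event, take $q\in X_p$ and telescope $f_q$ along the representatives of its blocks $A_0,\dots,A_{j_*}$. By Eq. (4), the deviations of the first term and of the increments add up to at most

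$$
\sqrt{2Npx_0}+\sum_{j=1}^{j_*}\sqrt{2Np\,2^{1-j}w_{j-1}(A_{j-1})\,x_j}+\sum_{j=0}^{j_*}x_j .
$$

By part 3 of Proposition 1, the square roots sum to at most $C\sqrt{Np(d+x)}$. Since $2^{j_*}\le16/\varepsilon$, the last sum is at most $C(d+x)/\varepsilon$.

The remainder $f_q-f_{q_A}$, with $A=A_{j_*}$, is bounded in absolute value by $b_A$, and $\mathbb Eb_A\le\varepsilon p/8$. Its deviation is therefore at most

$$
\sum_i b_A(\delta_i)+N\mathbb Eb_A\le\tfrac38\varepsilon Np+2x_{j_*}.
$$

Altogether, if $Np\ge C(d+x)/\varepsilon^2$ with $C$ large, then $|s_N-NR|\le\varepsilon Np/2$ throughout $X_p$.

Apply this with $p=2^k\eta$ and $x=\log(1/\beta)+k+1$, for $k=0,1,\dots$. The condition on $N$ holds for every $k$, and the failure probabilities sum to less than $\beta$. Each $q$ has $p/2<\max\{R(q),\eta\}\le p$ for one of these values of $p$, which gives Eq. (3). ∎

**Corollary 1.** *In the setting of Proposition 2, let $k_{\rm thresh}=\lfloor(1-\varepsilon)\eta N\rfloor$. With probability at least $1-\beta$,*

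$$
\{R\le(1-2\varepsilon)\eta\}\subseteq\{s_N\le k_{\rm thresh}\}\subseteq\{R\le\eta\}.
$$

*In particular, minimising Eq. (2) is an $(\varepsilon,\beta)$-planner.*

*Proof.* Assume Eq. (3). If $R(q)\le(1-2\varepsilon)\eta$, then $s_N(q)\le(1-\varepsilon)\eta N$. If $R(q)>\eta$, then $s_N(q)\ge(1-\varepsilon)NR(q)>(1-\varepsilon)\eta N$. ∎

The resulting padding has order $\sqrt{\eta N(d+\log(1/\beta))}$. The second inclusion certifies any trajectory that passes the test, so the optimiser need not converge.

### 4.3 Verifying the Near-Miss Condition

**Proposition 3.**

*(a) Let $P$ be arbitrary, let $\rho>0$, and append to each scenario an independent standard exponential variable $\zeta$. Then $\tilde g=g+\rho\zeta$ satisfies Assumption 3 with $\sigma=\rho/3$, and its risk is at least that of $g$.*

*(b) Consider a ball-shaped robot and $m$ ball-shaped obstacles, with combined radii $r_k\ge r>0$ and centres $z_k(t)+\sigma_0\omega_k$. Here $z_1,\dots,z_m$ are arbitrary continuous processes, and the $\omega_k$ are standard Gaussian vectors, independent of each other and of $(z_1,\dots,z_m)$. With $|\cdot|$ the Euclidean norm,*

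$$
g(q,\delta)=n^{-1/2}\max_{k,t}\big(r_k-|q(t)-z_k(t)-\sigma_0\omega_k|\big)
$$

*satisfies Assumptions 2 and 3 with $\sigma=1/(4\sqrt n\,\Gamma)$, where*

$$
\Gamma=\frac nr+\frac{\sqrt n+\sqrt{2\log(m/\eta)}+2}{\sigma_0}.
$$

*Proof.* For (a), let $F(y)=P[\tilde g>-y]$. Conditioning on $g$ shows that $F(y+u)\le e^{u/\rho}F(y)$ for $u\ge0$. For $u\le\rho$, it follows that

$$
F(u)-F(-u)\le(e^{u/\rho}-e^{-u/\rho})F(0)\le 3uF(0)/\rho .
$$

The risks are ordered because $\tilde g\ge g$. Part (b) is proved in Appendix B. ∎

Part (a) gives a safety guarantee under any distribution, with optimality measured against the inflated constraint. Part (b) includes the static Gaussian obstacle of Brudermüller et al. (2024). Under its hypotheses, the factor $mH$ in the Rademacher padding is replaced by growth of order at most $(\log m)^{1/4}$, with no dependence on $H$.

## 5 Optimality of the Sample Size

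**Proposition 4.** *There is a universal $C_1$ with the following property. Suppose that*

$$
K\ge C_1,\qquad C_1K\le S<\infty,\qquad\varepsilon\le1/C_1,\qquad\eta\le1/4,\qquad\beta\le1/8.
$$

*Let $X$ consist of the $C^2$ cubic splines with $S$ equally spaced via-points that start and end at rest at the origin and obey the limits $v,a$. Then there are a constraint $g$ satisfying Assumption 2 and a continuous cost $J$ for which every $(\varepsilon,\beta)$-planner uses*

$$
N\ge c\,\frac{d+\log(1/\beta)}{\eta\varepsilon^2}.
$$

### 5.1 An Obstacle That Reverses Once

A scenario is a triple $\delta=(i,t_0,y)$. A wall approaches along axis $i$ at speed $v$, reverses at time $t_0$ and position $y$, and retreats. This is a simplified form of the conveyor-belt obstacle of Brudermüller et al. (2024). Because of the speed limit,

$$
g(q,\delta)=\max_t\big(q_i(t)-y-v|t-t_0|\big)=q_i(t_0)-y .
$$

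Define the window

$$
\mathcal W=\{1,\dots,n\}\times[0,T]\times[-4\sigma(1+\varepsilon),\,4\sigma(1-\varepsilon)].
$$

Let $U(q)$ be the fraction of $\mathcal W$ on which $y<q_i(t_0)$, so that $U(0)=(1+\varepsilon)/2$. The cost $J=-U$ rewards the robot for advancing into the window.

Let $L\ge1$ be the largest integer with $32^{L-1}\le\max\{1,\min\{M,1/\varepsilon\}/C_1\}$. Then

$$
32^{L-1}\le\min\Big\{\frac S{C_1K},\ \frac1{C_1\varepsilon},\ \max\Big\{1,\frac{a\sigma}{v^2}\Big\}\Big\}. \tag{5}
$$

Put $\nu=\lfloor L^{3/4}/(60000\,\varepsilon)\rfloor$. For each axis, divide the window into $K\nu$ equal columns and $8\nu$ equal rows. This gives $Q=8nK\nu^2$ cells.

We have $\varepsilon^2Q\ge c\,nKL^{3/2}$, with $c$ independent of $C_1$. We fix $C_1$ large enough for Proposition 5 below and for $\varepsilon^2Q\ge160$. Once it is fixed, $\Lambda\le CL^{3/4}$. Therefore

$$
\varepsilon^2Q\ge\max\{160,\ c\,d\}. \tag{6}
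$$

Give each cell $e$ an independent fair sign $\xi_e$. The law $P_\xi$ draws a uniformly random cell with probability $4\eta$. If that cell has sign $-1$, it returns a uniform point of the cell. In all other cases it returns a fixed *harmless* scenario with $y>vT+\sigma$. A near miss of size $u\le\sigma$ has probability at most $4\eta\cdot2u/(8\sigma)$, so Assumption 3 holds.

Let $\varphi_e(q)$ be the fraction of cell $e$ below the graph of $q$, and let $Z(q)=\sum_e\xi_e\varphi_e(q)$. The risk under $P_\xi$ is

$$
R_\xi(q)=2\eta\big(U(q)-Z(q)/Q\big). \tag{7}
$$

**Proposition 5.** *For $C_1$ large enough, $Y(\xi)=\max\{Z(q):q\in X,\ U(q)=U(0)\}$ satisfies $\mathbb EY\ge3\varepsilon Q$.*

The proof is given in Appendix C. A trajectory that knows the signs can thus lower its risk at no cost. We now show that a planner with few samples cannot imitate it.

### 5.2 Proof of Proposition 4

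*Step 1: a good trajectory exists.* Flipping one sign changes $Y$ by at most $2$. The Efron–Stein inequality (Boucheron et al., 2013) therefore gives $\operatorname{Var}Y\le Q$. By Chebyshev's inequality and Eq. (6), $Y\ge3\varepsilon Q/2$ with probability at least $0.9$.

In that case, Eq. (7) shows that the maximiser $q^*$ has risk at most $(1-2\varepsilon)\eta$. A successful planner must then achieve $U(\hat q)\ge(1+\varepsilon)/2$ and $R_\xi(\hat q)\le\eta$. Together these force $Z(\hat q)\ge\varepsilon Q/2$.

*Step 2: unseen cells do not help.* Let $O$ be the set of cells drawn while generating the $N$ scenarios. It is independent of $\xi$. Write $Z=Z_O+Z_{O^c}$ for the corresponding parts of the sum.

Condition on the draws, the signs in $O$ and the planner's randomness. Then $\hat q$ is fixed, and $Z_{O^c}(\hat q)$ has mean zero and variance at most $Q$. Hence $Z_{O^c}(\hat q)<\varepsilon Q/4$ with probability at least $0.9$.

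*Step 3: seen cells help too little.* Put $b=4\eta N/Q$. For a set $F$ of cells, a union bound over the draws gives $\Pr[F\subseteq O]\le b^{|F|}$. For every $z\in\mathbb R^Q$, it follows that

$$
\mathbb E\exp\Big(\sum_{e\in O}\xi_ez_e\Big)=\sum_F\Pr[F\subseteq O]\prod_{e\in F}(\cosh z_e-1)\le\prod_e\big(1+b(\cosh z_e-1)\big).
$$

Given $\kappa>0$, suppose that

$$
b\le b(\kappa):=\inf_{k\ge1}\kappa^{2k}(2k-1)!!,
$$

which is a positive number. Comparing power series bounds the last product by $\exp(\kappa^2|z|^2/2)$. Moreover,

$$
\sum_e\big(\varphi_e(q)-\varphi_e(q')\big)^2\le\sum_e|\varphi_e(q)-\varphi_e(q')|\le\frac{Q\|q-q'\|}{8\sigma}. \tag{8}
$$

Choose representatives for the partitions of Proposition 1. By sub-Gaussian tails and a union bound, the following hold together with probability at least $0.9$:

- $|Z_O(q_A)|\le C\kappa\sqrt{Qn_0}$ for all $A\in\mathcal P_0$;
- $|Z_O(q_A)-Z_O(q_{A'})|\le C\kappa\sqrt{Q\,2^{1-j}w_{j-1}(A')\,n_j}$ for all $A\in\mathcal P_j$ with parent $A'$, where $1\le j\le j_*$.

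We telescope, and bound the remainder at level $j_*$ by the second inequality in Eq. (8). This gives

$$
\sup_{q\in X}Z_O(q)\le C\kappa\sqrt{Qd}+\varepsilon Q/64 .
$$

By Eq. (6), a small universal $\kappa$ makes the right-hand side less than $\varepsilon Q/4$.

Combine the three steps and average over $\xi$. If $N\le b(\kappa)Q/(4\eta)$, there is a fixed $\xi$ such that

$$
Y(\xi)\ge\tfrac32\varepsilon Q\quad\text{and}\quad\Pr\big[Z(\hat q)<\varepsilon Q/2\big]\ge0.7 . \tag{9}
$$

The planner fails under this $P_\xi$. By Eq. (6), every $(\varepsilon,\beta)$-planner therefore uses $N\ge cd/(\eta\varepsilon^2)$.

*Step 4: the confidence term.* Let $P_\lambda$ return a uniform point of $\mathcal W$ with probability $2\eta\lambda$, and the harmless scenario otherwise. For $\lambda\le1$ it satisfies Assumption 3, and its risk is $2\eta\lambda U(q)$.

For $\lambda=(1-2\varepsilon)/(1+\varepsilon)$, the trajectory $q=0$ has risk $(1-2\varepsilon)\eta$. Success then requires $U(\hat q)\ge(1+\varepsilon)/2$. For $\lambda=1$, success requires $U(\hat q)\le1/2$.

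The second law also falls under Definition 1. To see this, let $B$ be the B-spline of Appendix C and take $q_i(t)=-\sigma B(t/\ell)$, where $\ell=\lfloor(S+1)/4\rfloor T/(S+1)\ge T/8$. Since $K\ge C_1$, this trajectory belongs to $X$. It has $U(q)\le U(0)-3/128\le(1-2\varepsilon)/2$.

The two success events are disjoint. The Kullback–Leibler divergence of the first law from the second is at most their chi-squared divergence, which is at most $36\eta\varepsilon^2$. The Bretagnolle–Huber inequality, $\mu(E)+\mu'(E^c)\ge\frac12e^{-\mathrm{KL}(\mu\|\mu')}$ (Tsybakov, 2009), gives $2\beta\ge\frac12e^{-36N\eta\varepsilon^2}$. Thus $N\ge c\log(1/\beta)/(\eta\varepsilon^2)$, and the two lower bounds combine to give the claim. ∎

### 5.3 Relationship to the Binomial Threshold

**Corollary 2.** *In the setting of Proposition 4, suppose that*

$$
\frac{10}{\eta\varepsilon^2}\le N\le\frac{cd}{\eta\varepsilon^2}\quad\text{and}\quad k_{\rm thresh}\ge\lfloor(1-\varepsilon)\eta N\rfloor .
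$$

*Then, for some law satisfying Assumption 3, the minimiser of Eq. (2) violates the chance constraint with probability at least $0.6$.*

*Proof.* Apply Eq. (9) to the rule that returns the minimiser, or $q=0$ if Eq. (2) is infeasible. The trajectory $q^*$ depends only on $\xi$. By Chebyshev's inequality, it passes the test with probability at least $1-1/(\eta\varepsilon^2N)\ge0.9$.

Thus, with probability at least $0.6$, both $U(\hat q)\ge(1+\varepsilon)/2$ and $Z(\hat q)<\varepsilon Q/2$ hold. Eq. (7) then gives $R_\xi(\hat q)>\eta$. ∎

The binomial threshold $k_{\rm binom}$ is the largest $k$ with $\Pr[\mathrm{Bin}(N,\eta)\le k]\le\beta$. By Chernoff's bound, $k_{\rm binom}\ge\lfloor(1-\varepsilon)\eta N\rfloor$ whenever $N\ge2\log(1/\beta)/(\eta\varepsilon^2)$. It can therefore fail once $d$ exceeds a constant multiple of $\log(1/\beta)$. Conversely, when $d$ is at most of order $\log(1/\beta)$, Corollary 1 shows that a padding of order $\sqrt{\eta N\log(1/\beta)}$ suffices, however many via-points are used.

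## 6 Discussion and Future Work

Our results determine how the sample size scales. We have not optimised the constants, and the bounds do not supply a useful numerical threshold at $N=100$. The lower bound also requires $S\ge C_1K$. For much coarser parameterisations, bounds based on the number of decision variables can be smaller than ours.

In a receding-horizon scheme with fresh samples, Corollary 1 applies at each step, conditionally on the past. It needs no closeness between consecutive plans. It certifies each plan, and makes no claim about the accumulated risk of the executed motion.

Finally, the obstacle in Sec. 5.1 reverses instantaneously. We do not know whether the logarithm persists when the robot can turn abruptly but all obstacles move smoothly.

## 7 Conclusion

Kinodynamic limits bound how much a planner can overfit its scenarios. Under a near-miss condition, Eq. (1) gives a sufficient sample size for every admissible parameterisation, and the optimal one for fine parameterisations. Once the via-points resolve the smallest manoeuvre that the robot can execute, adding more of them does not change the order of the required sample size.

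# APPENDIX

## A Trajectory Partitions: Proof of Proposition 1

### A.1 Energy at Each Scale

Divide $[0,T]$ into $K$ intervals of length $h=T/K\le t_\sigma$. Note that $h\min\{v,ah\}\le\sigma$. Level $l\ge0$ consists of the dyadic subintervals of length $h2^{-l}$, with one copy for each coordinate. It has $n_l$ members.

For such an interval $I$, let $c_I$ be the value of the relevant coordinate at the midpoint, minus the average of its endpoint values. Then $q$ is the sum of its piecewise linear interpolant on the coarse grid and of the hat functions with supports $I$ and heights $c_I$. Define

$$
E_l=\frac1{n_l}\sum_{I\text{ of level }l}\big(2^lc_I/\sigma\big)^2 .
$$

We claim that

$$
\sum_lE_l\le\tfrac14,\qquad E_l\le(2+M)2^{-l}. \tag{10}
$$

The derivatives of the hat functions are orthogonal, with squared norms $4c_I^2/|I|$. On each coarse interval, a velocity coordinate has squared $L^2$ distance at most $h\min\{v,ah\}^2\le\sigma^2/h$ from its mean. Summing gives $(4nK\sigma^2/h)\sum_lE_l\le nK\sigma^2/h$, which is the first inequality.

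For the second, assume $M<\infty$ and use $|c_I|\le|I|\operatorname{osc}_I(\dot q_i)/4$. The acceleration limit gives

$$
E_l\le\sqrt{E_l}\le\frac{ah^2}{\sigma}2^{-l}\le\max\{1,a\sigma/v^2\}\,2^{-l}.
$$

This suffices if $a\sigma/v^2\le1$ or $M=a\sigma/v^2$.

Otherwise $h\le\sigma/v$ and $M=S/K$. Each velocity coordinate is piecewise quadratic and bounded by $v$. Its total variation, including jumps, is at most $6v(S+2)$. Its squared oscillations over the intervals of one level therefore sum to at most $12v^2(S+2)$. Hence $E_l\le\frac34\frac{S+2}{K}2^{-l}$, which completes the proof of Eq. (10).

### A.2 Weights

For each $q$, define $\theta_j\in[2^{-j/8},1]$ by

$$
\theta_j^2=\max\Big\{2^{-j/4},\ \max_l2^{-|l-j|/4}E_l\Big\}.
$$

Let $w_j$ be $\theta_j$ rounded up to a power of two. It takes at most $j+1$ values.

By Eq. (10), $\sum_jw_j^2\le C$. Hölder's inequality then bounds any sum of $k$ distinct terms $\sqrt{w_j}$ by $Ck^{3/4}$.

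If $M<\infty$, let $l_0=\lceil\log_2(2+M)\rceil$. Since $E_l\le\min\{1,2^{l_0-l}\}$, we have $\theta_j^2\le2^{-(j-l_0)/4}$ for $j\ge l_0$. The terms $\sqrt{w_j}$ with $j\ge l_0$ thus have a bounded sum. Consequently,

$$
\sum_{j\le j_*}\sqrt{w_j}\le C\min\{j_*+1,\log(2+M)\}^{3/4}\le C\Lambda .
$$

### A.3 Labels

Fix $j$, and put $\gamma=\sigma2^{-j}w_j/50$ and $\gamma_l=\gamma2^{-|l-j|/8}$. The $j$th label of $q$ records:

- the weight $w_j$;
- the integers $\lfloor q_i(kh)/\gamma\rfloor$, for all coordinates and coarse grid points;
- the integers $z_I$ obtained by rounding $c_I/\gamma_l$ towards zero, for all levels $l$ and all $I$ of level $l$.

Two trajectories with the same label are at distance at most

$$
\gamma+2\sum_l\gamma_l\le48\gamma\le\sigma2^{-j}w_j.
$$

We now count the labels with a given $w_j$. On the coarse grid, second differences are at most $h\min\{2v,ah\}\le2\sigma$. The value at time $h$ lies within $\sigma$ of a point fixed by the initial conditions. Given its predecessors, each coarse integer therefore has at most $C\sigma/\gamma\le C2^{9j/8}$ possible values. The coarse integers contribute at most $CnK(j+1)\le Cn_j$ to the logarithm of the count.

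At level $l=j+k$, we have $E_l\le2^{|k|/4}w_j^2$. Since the $z_I$ are integers,

$$
\sum_I|z_I|\le\sum_Iz_I^2\le b_l:=2500\,n_l\,2^{-2k+|k|/2}.
$$

The number of vectors in $\mathbb Z^s$ with $\ell^1$ norm at most $b$ is at most $2^{\min\{s,\lfloor b\rfloor\}}\binom{s+\lfloor b\rfloor}{s}$. Its logarithm is bounded by each of

$$
s\log\big(2e(1+b/s)\big)\qquad\text{and}\qquad b\log\big(2e(1+s/b)\big).
$$

We use the first bound for $k\le0$ and the second for $k>0$. Level $l$ then contributes at most $Cn_j2^{-|k|/2}(1+|k|)$, and these contributions sum to at most $Cn_j$.

Finally, let $\mathcal P_j$ group the trajectories whose labels $0,\dots,j$ all agree, and give each block its common weight $w_j$. These partitions are nested, and $\log|\mathcal P_j|\le C\sum_{i\le j}n_i\le Cn_j$. Parts 2 and 3 were established above. ∎

## B Gaussian Position Errors: Proof of Proposition 3(b)

Assumption 2 follows from the triangle inequality. For Assumption 3, let $G=\sqrt n\,g$, fix $q$, and take $0<u\le1/(4\Gamma)$. Condition on the processes $z_k$. Then $G=\max_k(r_k-\rho_k)$, where $\rho_k$ is the distance from $\sigma_0\omega_k$ to the compact set $\{q(t)-z_k(t):t\in[0,T]\}$.

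Consider one obstacle. Let $\pi$ be a measurable nearest-point map onto this set, and put

$$
s=r_k+u,\qquad\lambda=1-2u/s,\qquad\Phi(x)=\lambda x+(1-\lambda)\pi(x).
$$

The nearest-point inequalities imply $\langle\pi(x)-\pi(y),x-y\rangle\ge0$. Hence $|\Phi(x)-\Phi(y)|\ge\lambda|x-y|$, so taking a preimage under $\Phi$ multiplies volume by at most $\lambda^{-n}$.

The map $\Phi$ sends $\{\rho_k<s\}$ into $\{\rho_k<s-2u\}$, and moves each such point by at most $2u$. If $f$ is the density of $\sigma_0\omega_k$, it follows that

$$
\Pr[\rho_k<s-2u]\ge\lambda^n\int_{\rho_k<s}f(\Phi(x))\,dx
\ge\mathbb E\Big[\mathbf 1_{\rho_k<s}\Big(1-\frac{2un}r-\frac{2u(|\omega_k|+\frac12)}{\sigma_0}\Big)\Big]. \tag{11}
$$

The last step uses $\lambda^n\ge1-2un/r$, the form of the Gaussian density, and $u\le\sigma_0/2$.

Let $F_k$ be the event that $k$ is the first index with $\rho_k<r_k+u$, and let $D=P[-u<G\le u]$. A near miss implies $F_k\cap\{\rho_k\ge r_k-u\}$ for some $k$. Given the processes $z_k$, the conditions on earlier indices are independent of $\omega_k$. Applying Eq. (11) and removing the conditioning yields

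$$
D\le2u\sum_k\mathbb E\Big[\mathbf 1_{F_k}\Big(\frac nr+\frac{|\omega_k|+\frac12}{\sigma_0}\Big)\Big].
$$

Put $\lambda_0=\sqrt n+\sqrt{2\log(m/\eta)}$. Integrating the Gaussian tail bound $\Pr[|\omega_k|>\sqrt n+t]\le e^{-t^2/2}$ gives $\mathbb E(|\omega_k|-\lambda_0)_+\le\frac32\eta/m$. Also,

$$
\sum_kP[F_k]=P[G>-u]\le D+R(q).
$$

Therefore $D\le2u\Gamma\,(D+\max\{R(q),\eta\})$. Since $2u\Gamma\le1/2$, we obtain $D\le4u\Gamma\max\{R(q),\eta\}$. Rescaling from $G$ to $g$ gives the stated $\sigma$. ∎

## C A Trajectory That Exploits the Signs: Proof of Proposition 5

### C.1 Construction

Let $B$ be the cubic B-spline with knots $0,1,2,3,4$, scaled to have maximum $1$. It satisfies $\int B=3/2$, $|B'|\le1$, $|B''|\le3$, and $B\ge1/4$ on $[1,3]$. Define

$$
\psi(s)=B(8s)-B(8s-4).
$$

This is a $C^2$ spline supported on $[0,1]$, with zero integral, $|\psi|\le1$, $|\psi'|\le8$ and $|\psi''|\le192$. It is at least $1/4$ on $[\frac18,\frac38]$ and at most $-1/4$ on $[\frac58,\frac78]$.

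By Eq. (5), we can choose $h_0\in[t_\sigma,2t_\sigma]$ to be a multiple of $8\cdot32^{L-1}T/(S+1)$. For $0\le j<L$, put

$$
h_j=32^{-j}h_0,\qquad\alpha_j=32^{-j}\theta\sigma,\qquad\text{where }\theta=\frac1{200\sqrt L}.
$$

Let $\bar v=\sigma/h_0\le v$. At stage $j$, divide $[0,\lfloor T/h_0\rfloor h_0]$ into intervals of length $h_j$. There are at least $32^jK/4$ of them.

We build each coordinate separately, starting from $q^{(0)}=0$. An interval $I$ of stage $j$ is *active* if $|\dot q^{(j)}|\le\bar v/2$ on $I$. Let $I^+$ and $I^-$ be its portions corresponding to $[\frac18,\frac38]$ and $[\frac58,\frac78]$. For active $I$, define the test regions

$$
\mathcal T_I^\pm=\{(t,y):t\in I^\pm,\ |y-q^{(j)}(t)|\le\alpha_j/8\}.
$$

Let $\Sigma_I^\pm$ be the sum of the signs of the cells contained in $\mathcal T_I^\pm$. Let $s_I$ be the sign of $\Sigma_I^+-\Sigma_I^-$, with ties broken by a fair coin. We obtain $q^{(j+1)}$ by adding $s_I\alpha_j\psi$, rescaled in time to $I$, on every active interval. The final trajectory is $q=q^{(L)}$.

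### C.2 Admissibility

Every bump has its breakpoints on the via-point grid, and $q$ starts and ends at rest at the origin. A bump changes the velocity by at most $8\theta\bar v\le\bar v/2$, and only on an active interval. Hence $|\dot q^{(j)}|\le\bar v$ for all $j$. Summing the accelerations of the bumps gives

$$
|\ddot q^{(j)}|\le200\,\theta\,32^{j-1}\sigma/h_0^2 . \tag{12}
$$

When $a<\infty$, we have $\sigma/h_0^2\le a/\max\{1,a\sigma/v^2\}$. By Eq. (5), the right-hand side of Eq. (12) is then at most $a$ for $j=L$. Thus $q\in X$. Its graph stays inside the window and each coordinate has zero integral, so $U(q)=U(0)$.

### C.3 Expected Gain

The test regions of stage $j$ lie at vertical distance at least $\alpha_j/8$ from $q^{(j+1)}$. All later test regions, and the final trajectory, lie within $\sum_{l>j}\alpha_l\le\alpha_j/31$ of $q^{(j+1)}$. Hence no cell is examined twice. At every stage, the signs not yet examined remain independent and fair.

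It also follows that the final trajectory passes above $\mathcal T_I^+$ and below $\mathcal T_I^-$ if $s_I=1$, and the other way round if $s_I=-1$. The cells examined for $I$ therefore contribute $\max\{\Sigma_I^+,\Sigma_I^-\}$ to $Z(q)$. Cells that are never examined contribute zero in expectation.

Each $s_I$ is conditionally symmetric, so $\dot q^{(j)}(t)$ is a martingale in $j$ for fixed $t$. Its second moment is at most $64L\theta^2\bar v^2=\bar v^2/625$. By Eq. (12), $\dot q^{(j)}$ varies by at most $\bar v/4$ on an interval of stage $j$. Chebyshev's inequality now shows that each interval is active with probability at least $1/2$.

Next we count the cells in a test region. For $C_1$ large, Eq. (5) and the definition of $\nu$ give $\theta\nu\ge24\cdot32^{L-1}$. Columns have width at most $h_0/\nu$, so $q^{(j)}$ varies across a column by at most the row height $\sigma/\nu$. Each of $I^\pm$ contains at least

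$$
32^{-j}\nu/4-2\ge32^{-j}\nu/8
$$

full columns. In each such column, the test region contains at least

$$
32^{-j}\theta\nu/4-3\ge32^{-j}\theta\nu/8
$$

full cells. The two test regions together thus contain at least $32^{-2j}\theta\nu^2/32$ cells.

A sum of $k$ independent fair signs has expected absolute value at least $\sqrt{k/3}$, by Hölder's inequality and its fourth moment. The conditional expected contribution of an active interval is therefore

$$
\tfrac12\,\mathbb E|\Sigma_I^+-\Sigma_I^-|\ge32^{-j}\nu\sqrt\theta/20 .
$$

Over all coordinates, stage $j$ has at least $32^jnK/8$ active intervals in expectation. Summing over the $L$ stages gives

$$
\mathbb EY\ge\mathbb EZ(q)\ge\frac{nK\nu L\sqrt\theta}{160}\ge\frac{nK\nu L^{3/4}}{2500}\ge24\,\varepsilon nK\nu^2=3\varepsilon Q .
$$

∎
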